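\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fid}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}

\title{An elementary proof of the sample complexity\\ of mixed state cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate cloner turns $n$ copies of an unknown $d$-dimensional state of rank at most $r$ into $n+k$ copies, up to infidelity $\eps$. Fanizza, Grinko, Scharnhorst and Spilecki, and independently Jeon, Sohn and Oh, proved that the least possible $n$ is $\Theta(krd/\eps)$. Both of their lower bounds rely on a detailed analysis of irreducible representations of the unitary group.

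We give a short proof of the lower bound that uses no representation theory. A commutator identity forces part of the cloner's output out of the support of the target state. A symmetrization argument and a dimension count then show that this part is large. The proof covers every $k$, $r$ and $d\ge 2$, and every $\eps\le 1/16$.
\end{abstract}

\tableofcontents

\section{Introduction}

Why must a quantum copying machine make errors, and how large must they be? The no-cloning theorem \cite{WZ82,Die82} says only that they cannot vanish. For a quantitative version, call a channel $\calC$ from $n$ to $n+k$ registers of dimension $d$ an \emph{$\eps$-cloner} for a family of states if
\[
\Fid\big(\calC(\rho^{\otimes n}),\rho^{\otimes(n+k)}\big)\ge 1-\eps
\]
for every $\rho$ in the family. Here $\Fid(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1^2$ is the squared fidelity.

For pure states, Werner \cite{Wer98} found the best cloner, and it needs $\Theta(kd/\eps)$ copies. For states of rank at most $r$, one can apply the random purification channel of Tang, Wright and Zhandry \cite{TWZ25}, run Werner's cloner in dimension $rd$, and discard the purifying registers. This is the \emph{purify--clone--trace} (PCT) cloner \cite{LTHC26}, and $O(krd/\eps)$ copies are enough for it. Fanizza, Grinko, Scharnhorst and Spilecki \cite{FGSS26}, and independently Jeon, Sohn and Oh \cite{JSO26}, proved a matching lower bound.

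The lower bound is the difficult half. Both proofs split the input and output into Schur--Weyl blocks, and must then control every way in which a channel can map an input block to an output block. One may wonder whether so much information is needed.
\begin{center}
\textit{Can the lower bound be proved without taking the cloner apart?}
\end{center}
We show that it can, and so obtain a new proof of the main theorem of \cite{FGSS26,JSO26}.

\begin{theorem}[Sample complexity of mixed state cloning]\label{thm:main}
Let $d\ge2$, $1\le r\le d$, $k\ge1$ and $0<\eps\le1/16$. Every $\eps$-cloner for the states on $\C^d$ of rank at most $r$ has $n\ge krd/(192\eps)$. The PCT cloner is an $\eps$-cloner for these states whenever $n\ge krd/\eps$. The sample complexity is therefore $\Theta(krd/\eps)$.
\end{theorem}

The only outside facts in our lower bound are three textbook properties of fidelity and the dimension of the symmetric subspace.

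\subsection{Technical overview}

The upper bound is the known reduction to pure states, which we include for completeness. For the lower bound we follow \cite{FGSS26,JSO26} in taking $\rho=P/r$, with $P$ a projector of rank $r\le d/2$, and in testing whether the output lies in the correct support. Write $m=n+k$, $\Pi=P^{\otimes m}$ and $\sigma=\calC(\rho^{\otimes n})$. For an $\eps$-cloner, $\sigma$ has weight at most $\eps$ outside $\Pi$.

\paragraph{Every cloner leaks.}
We may assume that the cloner commutes with rotations of $\C^d$. Rotating $P$ slightly drains weight from $\rho^{\otimes n}$ at a rate proportional to $n(d-r)$, and from $\Pi$ at a rate proportional to $m(d-r)$. The cloner can reconcile the two rates only by placing some of its output outside $\Pi$. A double commutator makes this precise, and gives
\begin{equation}\label{eq:overview}
\tr(\sigma N)\ge k(d-r)\cdot\tr(\sigma\Pi).
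\end{equation}
Here $N$ is an explicit positive semidefinite operator supported outside $\Pi$, which we call the \emph{leak operator}. The left-hand side is at most $\eps\|N\|_\infty$. However, $\|N\|_\infty$ is about $m+r$, so this bound on $m$ falls short by a factor of $r$.

\paragraph{Recovering the factor of $r$.}
We show that an eigenvalue of $N$ larger than $r+\ell$ must have an eigenvector which is symmetric on $\ell$ of the registers. So let $W$ project away from the span of all vectors with that much symmetry. Since $W$ commutes with rotations, \eqref{eq:overview} remains true with $WN$ and $W\Pi$ in place of $N$ and $\Pi$. Counting dimensions shows that $W$ keeps three quarters of $\rho^{\otimes m}$ for some $\ell=O(r+m/r)$. Hence
\[
\eps\cdot O(r+m/r)\ge k(d-r),
\]
which is the bound we want.

\subsection{Related work}

\paragraph{Earlier proofs.}
The proof in \cite{FGSS26} writes the Choi matrix of the cloner in the Schur basis. This reduces the problem to bounding a partially transposed Haar integral for each pair of Young diagrams. That bound is deduced from a separability statement, proved by an induction on $r$ and $d$ through the branching rule for $U(d)$. The proof ends with an optimization over diagrams and an estimate of O'Donnell and Wright \cite{OW16} for the first row of a random diagram. The proof in \cite{JSO26} starts from the classification of covariant, permutation-invariant channels in \cite{MT25}, and bounds each of the resulting components. Our proof of Theorem~\ref{thm:main} uses none of these steps.

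More recently, Fei and Wang \cite{FW26} found the limiting optimal fidelity for cloning projector states when $d$ is fixed and $m/n\to\gamma>1$. They note that their errors are not controlled uniformly as $\gamma\to1$, and they refer to \cite{FGSS26,JSO26} for the sample complexity.

\paragraph{Sources of the ideas.}
Projector states were used as hard instances for tomography \cite{SSW25} before they were used for cloning. Averaging a cloner over unitaries goes back to Werner \cite{Wer98}, and Keyl and Werner \cite{KW99} studied covariant pure state cloners through infinitesimal generators. Our Lemma~\ref{lem:leak} is in the spirit of Caves's derivation of amplifier noise from commutation relations \cite{Cav82}, and of the Bochner--Kodaira identity in complex geometry. Up to normalization, $N$ has the same nonzero eigenvalues as the port-based teleportation operator, whose spectrum is known exactly \cite{SSMH17,CLM21}. Lemma~\ref{lem:norm} is a direct proof of the one estimate that we need. The count in Lemma~\ref{lem:count} is modeled on the classical first-moment bound for longest increasing subsequences.

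\subsection{Open problems}

Two further results of \cite{FGSS26}, beyond their main theorem, are not covered by our argument.

\paragraph{Cloning the support only.}
Their lower bound holds even if the cloner is only required to satisfy $\tr(\sigma\Pi)\ge1-\eps$. We use fidelity a second time, to ensure that $\sigma$ has constant weight on $W\Pi$. Is there an equally short proof under the weaker hypothesis?

\paragraph{Transposition.}
They also show that preparing $k$ copies of $\rho^T$ takes $\Theta(krd/\eps)$ copies of $\rho$. Our lower bound never uses complete positivity, so it applies to all positive trace-preserving maps. The transpose is such a map, so an analogous treatment of transposition would need another ingredient.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $A\preceq B$ when $B-A$ is positive semidefinite. We use the following properties of fidelity \cite[Chapter~3]{Wat18}.
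\begin{itemize}
\item \emph{Concavity:} $\sqrt{\Fid(\sigma,\tau)}$ is concave in $\sigma$.
\item \emph{Data processing:} applying one channel to both states cannot decrease their fidelity. In particular, if $\tau$ is supported on a projector $\Pi$, then measuring $\{\Pi,I-\Pi\}$ gives
\begin{equation}\label{eq:support}
\tr(\sigma\Pi)\ge\Fid(\sigma,\tau).
\end{equation}
\item \emph{The Fuchs--van de Graaf inequality:} for every projector $T$,
\begin{equation}\label{eq:fvdg}
\tr(\sigma T)\ge\tr(\tau T)-\sqrt{1-\Fid(\sigma,\tau)}.
\end{equation}
\end{itemize}

\subsection{Symmetric vectors}

Permutations act on $(\C^d)^{\otimes m}$ by permuting the registers, and $(s\,t)$ denotes the swap of registers $s$ and $t$. An operator is \emph{permutation-invariant} if it commutes with every permutation.

A vector is \emph{symmetric on} $S\subseteq[m]$ if it is fixed by all permutations of the registers in $S$. The average $Y_S$ of these permutations is the orthogonal projector onto such vectors, with $Y_S=I$ when $|S|\le1$. For $t\notin S$, sorting the permutations of $S\cup\{t\}$ by the image of $t$ gives
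\begin{equation}\label{eq:coset}
(|S|+1)\cdot Y_{S\cup\{t\}}=\Big(I+\sum_{s\in S}(s\,t)\Big)\cdot Y_S.
\end{equation}
The vectors in $(\C^D)^{\otimes q}$ that are symmetric on all $q$ registers form the \emph{symmetric subspace}. Its dimension is $D[q]=\binom{q+D-1}{q}$.

\subsection{Pure state cloning and random purification}

The following two results are needed only to define and analyze the PCT cloner.

\begin{lemma}[Werner's cloner \cite{Wer98}]\label{lem:werner}
The map
\[
X\mapsto\frac{D[n]}{D[n+k]}\cdot Y_{[n+k]}\,(X\otimes I^{\otimes k})\,Y_{[n+k]}
\]
is a channel from the symmetric subspace of $(\C^D)^{\otimes n}$ to $(\C^D)^{\otimes(n+k)}$. For every pure state $\psi$, its output on $\psi^{\otimes n}$ has fidelity $D[n]/D[n+k]$ with $\psi^{\otimes(n+k)}$.
\end{lemma}

\begin{lemma}[Random purification \cite{TWZ25}; see also \cite{PSTW25,GML25}]\label{lem:rpc}
For all $n$ and $r\le d$, there is a channel from $(\C^d)^{\otimes n}$ to $(\C^d\otimes\C^r)^{\otimes n}$ which, for every $\rho$ of rank at most $r$, sends $\rho^{\otimes n}$ to $\mathbb{E}[\boldsymbol{\psi}^{\otimes n}]$. Here $\boldsymbol{\psi}$ is obtained from a fixed purification of $\rho$ by applying a Haar random unitary to $\C^r$.
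\end{lemma}

\section{The sample complexity of cloning}

Throughout this section, $m=n+k$.

\subsection{The upper bound via purification}

The PCT cloner applies the channel of Lemma~\ref{lem:rpc}, then that of Lemma~\ref{lem:werner} with $D=rd$, and then traces out the $m$ copies of $\C^r$. Its analysis is the same as in \cite{FGSS26,JSO26}.

\begin{proposition}[The PCT cloner]\label{prop:upper}
If $n\ge krd/\eps$, then the PCT cloner is an $\eps$-cloner for the states of rank at most $r$.
\end{proposition}

\begin{proof}
For each purification $\psi$ of $\rho$, Werner's cloner maps $\psi^{\otimes n}$ to a state whose fidelity with $\psi^{\otimes m}$ is
\[
\frac{D[n]}{D[n+k]}=\prod_{j=1}^k\Big(1-\frac{D-1}{n+j+D-1}\Big)\ge1-\frac{kD}{n}\ge1-\eps.
\]
By data processing, the partial trace of that state has fidelity at least $1-\eps$ with $\rho^{\otimes m}$. The output of the PCT cloner is a mixture of such partial traces, so concavity gives the claim.
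\end{proof}

\subsection{The lower bound via commutators}\label{sec:lower}

\begin{proposition}[Projector states are hard to clone]\label{prop:lower}
Let $1\le r\le d/2$, $k\ge1$ and $0<\eps\le1/16$. If $\calC$ is an $\eps$-cloner for the states $P/r$, where $P$ ranges over the rank-$r$ projectors on $\C^d$, then $n\ge krd/(64\eps)$.
\end{proposition}

The proof has four steps.

\paragraph{Step 1.}
We first make the cloner covariant. Replace $\calC$ by its Haar average
\[
X\mapsto\int_{U(d)}(U^\dagger)^{\otimes m}\cdot\calC\big(U^{\otimes n}X(U^\dagger)^{\otimes n}\big)\cdot U^{\otimes m}\,\mathrm{d}U.
\]
The family of projector states is unitarily invariant, so by concavity this is still an $\eps$-cloner. It satisfies $\calC(U^{\otimes n}X(U^\dagger)^{\otimes n})=U^{\otimes m}\calC(X)(U^\dagger)^{\otimes m}$ for all $U$ and $X$.

For a $d\times d$ matrix $A$, let $A_s$ denote $A$ acting on register $s$. Taking $U=e^{\mathrm{i}\theta A}$ with $A$ Hermitian, and differentiating at $\theta=0$, gives
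\begin{equation}\label{eq:covariance}
\calC\Big(\Big[\sum_{s=1}^nA_s,\,X\Big]\Big)=\Big[\sum_{s=1}^mA_s,\,\calC(X)\Big].
\end{equation}
Both sides are complex-linear in $A$, so \eqref{eq:covariance} holds for every matrix $A$.

From now on a single input suffices. Fix
\[
P=\sum_{i=1}^r\kb ii,\qquad\rho=P/r,\qquad\sigma=\calC(\rho^{\otimes n}),\qquad\Pi=P^{\otimes m}.
\]

\paragraph{Step 2.}
Next we show that $\sigma$ leaks out of $\Pi$. For $1\le i\le r<a\le d$, define
\[
E_{ai}=\sum_s(\kb ai)_s,
\]
where $s$ runs over the input or the output registers, according to context. We write $\sum_E$ for the sum over these $r(d-r)$ operators.

\begin{lemma}[The leakage inequality]\label{lem:leak}
For every $T\succeq0$ with $T=\Pi T\Pi$,
\[
\tr\Big(\sigma\cdot\sum_EETE^\dagger\Big)\ge k(d-r)\cdot\tr(\sigma T).
\]
\end{lemma}

\begin{proof}
Consider $q$ registers and a basis string $x\in[r]^q$. The letter $a$ does not occur in $x$, so $E_{ai}^\dagger\ket x=0$. Also, $E_{ai}$ changes one $i$ into an $a$, and $E_{ai}^\dagger$ can only change it back. So $E_{ai}^\dagger E_{ai}$ multiplies $\ket x$ by the number of $i$'s in $x$, and $\sum_EE^\dagger E\ket x=q(d-r)\ket x$.

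Now let $X=P^{\otimes q}XP^{\otimes q}$. Then $E^\dagger X=0$ and $XE=0$, and expanding the commutators gives
\begin{equation}\label{eq:double}
\sum_E[E^\dagger,[E,X]]\;=\;q(d-r)X-\sum_EEXE^\dagger\;=\;\sum_E[E,[E^\dagger,X]].
\end{equation}
On the other hand, two uses of \eqref{eq:covariance}, followed by cyclicity of the trace, give
\[
\tr\big(\calC([E^\dagger,[E,\rho^{\otimes n}]])\cdot T\big)=\tr\big([E^\dagger,[E,\sigma]]\cdot T\big)=\tr\big(\sigma\cdot[E,[E^\dagger,T]]\big).
\]
Sum over $E$, and apply \eqref{eq:double} to $X=\rho^{\otimes n}$ on the left and to $X=T$ on the right:
\[
n(d-r)\tr(\sigma T)-\sum_E\tr\big(\calC(E\rho^{\otimes n}E^\dagger)\cdot T\big)=m(d-r)\tr(\sigma T)-\sum_E\tr\big(\sigma\cdot ETE^\dagger\big).
\]
The sum on the left is nonnegative because $\calC$ is a positive map. Since $m-n=k$, the lemma follows.
\end{proof}

\paragraph{Step 3.}
We now choose $T$. For an integer $\ell\ge1$, let $W_\ell$ be the projector onto the orthogonal complement of
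\[
\mathrm{span}\big\{\ket v\in(\C^d)^{\otimes m}:\ \ket v\text{ is symmetric on some set of $\ell$ registers}\big\}.
\]
In particular, $W_\ell=I$ when $\ell>m$. The span is preserved by permutations, and also by permutation-invariant operators, since these commute with each $Y_S$. Both classes of operators are closed under adjoints, so $W_\ell$ commutes with all of them. This includes $\Pi$, $E$ and $E^\dagger$. Thus $T=W_\ell\Pi$ is a projector, and
\begin{equation}\label{eq:N}
\sum_EETE^\dagger=W_\ell N,\qquad\text{where}\qquad N=\sum_EE\,\Pi\,E^\dagger
\end{equation}
is the leak operator. We need to know that $W_\ell N$ is small and that $W_\ell\Pi$ is large. The first statement is proved in Section~\ref{sec:norm}.

\begin{lemma}[The leak operator bound]\label{lem:norm}
For every $\ell\ge1$, we have $W_\ell N\preceq(r+\ell-1)\cdot(I-\Pi)$.
\end{lemma}

\begin{lemma}[A dimension count]\label{lem:count}
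If $\ell=r+\lceil11m/r\rceil$, then $\tr(\rho^{\otimes m}W_\ell\Pi)\ge3/4$.
\end{lemma}

\begin{proof}
This is clear if $\ell>m$. Otherwise, the range of the projector $\Pi(I-W_\ell)$ is spanned by the ranges of the projectors $\Pi Y_S$ with $|S|=\ell$. Each of those has rank $\binom{\ell+r-1}{\ell}r^{m-\ell}$. Since $\rho^{\otimes m}=\Pi/r^m$,
\[
1-\tr(\rho^{\otimes m}W_\ell\Pi)\le\binom m\ell\binom{\ell+r-1}{\ell}r^{-\ell}\le\Big(\frac{em}{\ell r}\Big)^{\ell}\cdot2^{\ell+r-1}\le2^{r-1-\ell}\le\frac14.
\]
The last two steps use $em/(\ell r)\le e/11<1/4$ and $\ell\ge r+1$.
\end{proof}

\paragraph{Step 4.}
It remains to combine the three lemmas. By \eqref{eq:support}, we have $\tr(\sigma(I-\Pi))\le\eps$. So Lemma~\ref{lem:leak}, equation \eqref{eq:N} and Lemma~\ref{lem:norm} give, for every $\ell$,
\begin{equation}\label{eq:key}
k(d-r)\cdot\tr(\sigma W_\ell\Pi)\le\tr(\sigma W_\ell N)\le(r+\ell-1)\cdot\eps.
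\end{equation}
Take $\ell$ as in Lemma~\ref{lem:count}. By \eqref{eq:fvdg}, we have $\tr(\sigma W_\ell\Pi)\ge3/4-\sqrt\eps\ge1/2$. Since $r\le d/2$ and $\eps\le1/16$, inequality \eqref{eq:key} yields
\[
\frac{kd}{4}\le\Big(2r+\frac{11m}{r}\Big)\eps\le\frac{kd}{16}+\frac{11m\eps}{r},\qquad\text{and so}\qquad m\ge\frac{3}{176}\cdot\frac{krd}{\eps}.
\]
To pass from $m$ to $n$, use \eqref{eq:key} again with $\ell=m+1$, for which $W_\ell=I$. It gives $r+m\ge k(d-r)(1-\eps)/\eps\ge15kr$, and hence $m\ge14k$. Therefore
\[
n=m-k\ge\frac{13}{14}\cdot\frac{3}{176}\cdot\frac{krd}{\eps}\ge\frac{krd}{64\eps},
\]
which proves Proposition~\ref{prop:lower}.\qed

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, put $r'=\min(r,\lfloor d/2\rfloor)$. Since $d\ge2$ and $r\le d$, we have $r'\ge r/3$. An $\eps$-cloner for the states of rank at most $r$ is also one for the projector states of rank $r'$. Proposition~\ref{prop:lower} then gives $n\ge kr'd/(64\eps)\ge krd/(192\eps)$.
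\end{proof}

\subsection{The leak operator}\label{sec:norm}

To prove the remaining lemma, we write $N$ in terms of swaps and evaluate it on an eigenvector that is as symmetric as possible.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The operator $W_\ell N$ is positive semidefinite and vanishes on the range of $\Pi$, because $E^\dagger\Pi=0$. It therefore suffices to show that each of its eigenvalues $\nu>0$ is at most $r+\ell-1$.

Let $\Pi_s$ act as $I-P$ on register $s$ and as $P$ on every other register. These $m$ projectors are mutually orthogonal. Comparing the two sides register by register shows that
\[
\sum_{i\le r<a}(\kb ai)_s\cdot\Pi\cdot(\kb ia)_t=
\begin{cases}
r\,\Pi_s&\text{if }s=t,\\
\Pi_s\cdot(s\,t)&\text{if }s\ne t.
\end{cases}
\]
Summing over $s$ and $t$,
\begin{equation}\label{eq:swaps}
N=\sum_{s=1}^m\Pi_s\cdot\Big(rI+\sum_{t\ne s}(s\,t)\Big).
\end{equation}

Let $\calV$ be the $\nu$-eigenspace of $W_\ell N$. It is closed under permutations, and each $\ket v\in\calV$ satisfies $W_\ell\ket v=\ket v$ and $N\ket v=\nu\ket v$. By \eqref{eq:swaps}, a nonzero $\ket v\in\calV$ has $\Pi_s\ket v\ne0$ for some $s$, and after a permutation we may take $s=1$. So there is a pair $(\ket v,S)$ with
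\[
\ket v\in\calV,\qquad\Pi_1\ket v\ne0,\qquad1\in S\subseteq[m],\qquad\ket v\text{ symmetric on }S,
\]
for instance one with $S=\{1\}$. Choose such a pair with $|S|$ as large as possible. Since $W_\ell\ket v=\ket v\ne0$, we have $|S|<\ell$. Put $\ket u=\Pi_1\ket v$, and rescale so that $\langle u|u\rangle=\langle u|v\rangle=1$. By \eqref{eq:swaps},
\begin{equation}\label{eq:nu}
\nu=\bra uN\ket v=r+\sum_{t=2}^m\bra u(1\,t)\ket v.
\end{equation}

Each term with $t\in S$ equals $1$. Now let $t\notin S$, and write $S'=S\setminus\{1\}$. Apply \eqref{eq:coset} to $\ket v$, once for $S$ and once for $S'$, and subtract:
\[
(1\,t)\ket v=(|S|+1)\cdot Y_{S\cup\{t\}}\ket v-|S|\cdot Y_{S'\cup\{t\}}\ket v.
\]
The vector $Y_{S\cup\{t\}}\ket v$ lies in $\calV$ and is symmetric on $S\cup\{t\}$, so $\Pi_1$ annihilates it by maximality. The projector $Y_{S'\cup\{t\}}$ does not move register $1$, so it commutes with $\Pi_1$. Hence
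\[
\bra u(1\,t)\ket v=-|S|\cdot\bra uY_{S'\cup\{t\}}\ket u\le0.
\]
Equation \eqref{eq:nu} now gives $\nu\le r+|S|-1\le r+\ell-1$.
\end{proof}

\section{Sharper constants}

The proof of Theorem~\ref{thm:main} is complete, and does not depend on this section. Where Proposition~\ref{prop:lower} has the constant $1/64$, the argument of \cite{FGSS26} gives $1/8$. Here we show that our method does at least as well, if the dimension count is replaced by the estimate of O'Donnell and Wright which that argument uses.

\begin{proposition}[A sharper bound for projector states]
Let $1\le r<d$ and $0<\eps<1$. Every $\eps$-cloner for the rank-$r$ projector states satisfies
\[
\sqrt{n+k}+r\ge\sqrt{kr(d-r)(1-\eps)/\eps}.
\]
In particular, $n\ge krd/(5\eps)$ when $r\le d/2$ and $\eps\le1/16$.
\end{proposition}

\begin{proof}
Keep the notation of Section~\ref{sec:lower}, whose first three steps did not use the restrictions on $r$ and $\eps$. The projectors $R_j=W_{j+1}-W_j$, for $j\in[m]$, sum to $I$. By the branching rule for the symmetric group, the irreducible representation with diagram $\mu$ contains a nonzero vector fixed by $S_\ell$ exactly when $\mu_1\ge\ell$. So $R_j$ projects onto the Schur--Weyl blocks whose first row has length $j$, and $p_j=\tr(\rho^{\otimes m}R_j)$ is the distribution of that length under $\rho^{\otimes m}$. O'Donnell and Wright \cite[Section~5.1.1]{OW16} proved that $\sum_jjp_j\le m/r+2\sqrt m$.

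Lemma~\ref{lem:leak} with $T=R_j\Pi$, together with Lemma~\ref{lem:norm} for $\ell=j+1$ conjugated by $R_j$, gives $k(d-r)\tr(\sigma R_j\Pi)\le(r+j)\tr(\sigma R_j(I-\Pi))$. Equivalently,
\[
\tr(\sigma R_j\Pi)\le f(j)\cdot\tr(\sigma R_j),\qquad\text{where}\qquad f(x)=\frac{r+x}{r+x+k(d-r)}.
\]
The function $f$ is increasing and concave for $x\ge0$. Apply data processing to the measurement $\{R_1\Pi,\dots,R_m\Pi,I-\Pi\}$, then Cauchy--Schwarz, and then Jensen's inequality:
\[
1-\eps\le\Big(\sum_j\sqrt{p_j\tr(\sigma R_j\Pi)}\Big)^2\le\sum_jp_jf(j)\le f\big(m/r+2\sqrt m\big).
\]
Since $r+m/r+2\sqrt m=(\sqrt m+r)^2/r$, this rearranges to the first claim.

For the second claim, put $B=kr(d-r)/\eps$. Then $r\le\sqrt B/4$ and $k\le B/16$. Hence $m\ge(\sqrt{15}-1)^2B/16\ge B/2$, and $n\ge7B/16\ge krd/(5\eps)$.
\end{proof}

\end{document}
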